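# A Direct Proof of Input-to-State Stability for the Controlled Stefan Problem with Heat Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koga, Karafyllis and Krstic proved that the one- and two-phase Stefan problems under energy feedback are exponentially input-to-state stable (ISS) with respect to an unknown heat loss. This paper reproves both theorems without a backstepping transformation. The heat input solves a stable scalar ODE, the temperature obeys an elementary $L_2$ estimate driven by that input, and the control law itself expresses the interface error through these two quantities. The hypotheses are the original ones: $C^1$ initial temperatures consistent with the phases, positive initial energy, an admissible setpoint, a continuous bounded nonnegative heat loss, and a gain large enough for that loss. The original requirement that the loss be integrable in time is not needed. The constants are explicit, and the decay rates are at least 16 times (one phase) and 8 times (two phases) the original ones.

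## 1 Introduction

Melting and solidification are modeled by the Stefan problem, in which a heat equation holds on an interval whose endpoint moves according to the heat flux it receives [7]. A basic control task is to bring this endpoint to a setpoint by heating the fixed face, while the liquid stays above the melting temperature.

Petrus, Bentsman and Thomas [14] designed a feedback that stabilizes the average enthalpy exponentially, and proved asymptotic convergence of the temperature and the interface. Koga, Diagne, Tang and Krstic [5] obtained exponential stability by backstepping, with a control law proportional to the energy deficit. The two-phase counterpart is due to Koga and Krstic [9].

Koga, Karafyllis and Krstic [6] showed that these closed loops are ISS [16] with respect to a heat loss. Their proof uses a Volterra transformation with a small parameter, its inverse, and a Lyapunov functional for the target system. The transformation makes the interface velocity appear in the Lyapunov inequality. A second, exponentially weighted functional absorbs that term, at the price of assuming that the total heat loss is finite. The journal version [8] and later extensions [10, 11] also rely on backstepping, as do all proofs of these theorems that we know.

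The present paper treats the closed loop as a cascade. The heat input satisfies $\dot q_{\rm c}=c(q_{\rm f}-q_{\rm c})$, where $q_{\rm f}$ is the loss. The $L_2$ norm of the temperature error is controlled by $q_{\rm c}$ however the interface moves, because the error vanishes at the interface. The interface error is then read off from the control law, so the interface velocity never enters the stability estimate.

The ingredients are known. The energy balance, the ODE for $q_{\rm c}$, and the use of the energy to keep the phases from vanishing come from [6]. The $L_2$ estimate is standard, and [6, 9] apply it to the solid phase. Its exponentially weighted form follows the fading-memory estimates of [4], and regulating the energy first is the idea of [14]. Our contribution is the observation that the same estimate, applied to the liquid, replaces the whole backstepping analysis. No lemma of [6] is assumed. Open-loop solvability, which [6] quotes from [2, 15], is proved in the Appendix for completeness.

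Section 2 sets up the one-phase model, and Section 3 contains the open-loop estimates. Sections 4 and 5 prove the one-phase and two-phase theorems. Section 6 concludes.

## 2 Description of the Model

The liquid occupies $[0,s(t)]$ and has temperature $T$. It receives the heat flux $q_{\rm c}$ at $x=0$ and loses the flux $q_{\rm f}$ at the interface:

$$T_t=\alpha T_{xx},\qquad 0<x<s(t), \tag{1}$$

$$-kT_x(0,t)=q_{\rm c}(t),\qquad T(s(t),t)=T_{\rm m}, \tag{2}$$

$$\gamma\dot s(t)=-kT_x(s(t),t)-q_{\rm f}(t), \tag{3}$$

with $T(\cdot,0)=T_0$ and $s(0)=s_0$. The positive constants $\alpha,k,\gamma$ are the diffusivity, the conductivity and the latent heat per unit volume ($\gamma=k/\beta$ in the notation of [6]). The melting temperature is $T_{\rm m}$. The model is valid as long as

$$T(x,t)\ge T_{\rm m}\ \text{ on } [0,s(t)],\qquad s(t)>0. \tag{4}$$

Solutions are classical. This means that $s>0$, that $s$ and $T$ are continuous up to $t=0$, and that $T_x$ is bounded on compact time intervals. For $t>0$, $\dot s$ is continuous, $T_x$ is continuous up to both ends of the interval, and $T_t,T_{xx}$ are continuous inside it.

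The internal energy and the control law of [5], with gain $c>0$ and setpoint $s_{\rm r}$, are

$$E(t)=\frac k\alpha\int_0^{s(t)}(T-T_{\rm m})\,dx+\gamma s(t), \tag{5}$$

$$q_{\rm c}(t)=c\,\big(\gamma s_{\rm r}-E(t)\big). \tag{6}$$

**Assumption 1.** $s_0>0$, $T_0\in C^1([0,s_0])$, $T_0\ge T_{\rm m}$ and $T_0(s_0)=T_{\rm m}$.

**Assumption 2.** $q_{\rm f}$ is continuous and nonnegative on $[0,\infty)$, and $\bar q_{\rm f}:=\sup q_{\rm f}<\infty$.

**Assumption 3.** $0<E(0)<\gamma s_{\rm r}$.

**Assumption 4.** $c\gamma s_{\rm r}>\bar q_{\rm f}$.

**Remark 1.** These are the assumptions of [6], with $\int_0^\infty q_{\rm f}\,dt<\infty$ omitted. The equality $T_0(s_0)=T_{\rm m}$ is implicit there: it is the interface condition in (2) at $t=0$, and every classical solution satisfies it. For one phase, $E(0)>0$ follows from Assumption 1.

We write $Q(t)=\sup_{\tau\in[0,t]}|q_{\rm f}(\tau)|$.

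## 3 Open-Loop Analysis

### 3.1 The heat equation on a moving interval

Call $(u,h)$ a *phase with input $g$* if it is a classical solution of

$$u_t=\alpha u_{xx}\ \text{ on } (0,h(t)),\qquad -ku_x(0,t)=g(t),\qquad u(h(t),t)=0, \tag{7}$$

with $g$ continuous. No law of motion is imposed on $h$. Let $p(t)=-ku_x(h(t),t)$ be the outgoing flux, and let $\|u[t]\|$ be the $L_2(0,h(t))$ norm of $u(\cdot,t)$.

**Lemma 1.** *Every phase has the following properties.*

*(i)* $\displaystyle\frac k\alpha\frac{d}{dt}\int_0^{h}u\,dx=g-p$.

*(ii) If $g\ge0$ and $u(\cdot,0)\ge0$, then $u\ge0$.*

*(iii) Let $A,B\ge0$ and $0\le\mu\le\alpha/(2\ell^2)$. If $h(\tau)\le\ell$ and $|g(\tau)|\le Ae^{-\mu\tau}+B$ for $\tau\in[0,t]$, then*

$$\|u[t]\|\le e^{-\mu t}\|u[0]\|+\frac{\ell^{3/2}}{k}\big(Ae^{-\mu t}+B\big). \tag{8}$$

**Proof.** For $F\in C^2(\mathbb R)$ with $F(0)=0$, integration by parts gives

$$\frac{d}{dt}\int_0^hF(u)\,dx=\frac\alpha k\Big(F'(u(0,t))\,g-F'(0)\,p\Big)-\alpha\int_0^hF''(u)\,u_x^2\,dx. \tag{9}$$

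(Compute on $(\varepsilon,h-\varepsilon)$ and let $\varepsilon\to0$.) The term containing $\dot h$ is absent because $F(u(h,t))=0$.

The choice $F(u)=u$ gives (i). For $F(u)=\max\{-u,0\}^3$ and $g\ge0$, the right side of (9) is nonpositive, which gives (ii).

For (iii), take $F(u)=u^2$ and set $b=\alpha/\ell^2$. Since $u(h,t)=0$, the Cauchy–Schwarz inequality gives $u(x,t)^2\le(h-x)\|u_x\|^2$. Hence $u(0,t)^2\le\ell\|u_x\|^2$ and $\|u\|^2\le\frac12\ell^2\|u_x\|^2$. By Young's inequality,

$$\frac{d}{dt}\|u\|^2\le\frac{2\alpha\sqrt\ell}{k}|g|\,\|u_x\|-2\alpha\|u_x\|^2\le\frac{\alpha\ell}{k^2}g^2-\alpha\|u_x\|^2\le\frac{\alpha\ell}{k^2}g^2-2b\|u\|^2 .$$

Put $R=Ae^{-\mu t}+B$. Then $g(\tau)^2\le e^{2\mu(t-\tau)}R^2\le e^{b(t-\tau)}R^2$ on $[0,t]$, so

$$\|u[t]\|^2\le e^{-2bt}\|u[0]\|^2+\frac{\alpha\ell}{k^2}R^2\int_0^te^{-b(t-\tau)}d\tau\le e^{-2\mu t}\|u[0]\|^2+\frac{\ell^3}{k^2}R^2 .$$

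Taking square roots proves (8). ∎

### 3.2 An equivalent open-loop input

The following solvability statement is classical [15]; see the Appendix for a proof.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $q_{\rm c}$ be a given continuous, bounded, nonnegative function. Then (1)–(3) has a unique solution on a maximal interval $[0,\sigma)$. If $\sigma<\infty$, then $\inf_{t<\sigma}s(t)=0$.*

For any solution of (1)–(3), the pair $(T-T_{\rm m},s)$ is a phase with input $q_{\rm c}$. Lemma 1(i) and (3) therefore give

$$\dot E=q_{\rm c}-q_{\rm f}. \tag{10}$$

The next lemma uses only this balance, so it will also serve for two phases.

**Lemma 3.** *Let (10) and Assumptions 2–4 hold, and set $q_0=c(\gamma s_{\rm r}-E(0))$. Then (6) holds if and only if*

$$q_{\rm c}(t)=q_0e^{-ct}+c\int_0^te^{-c(t-\tau)}q_{\rm f}(\tau)\,d\tau. \tag{11}$$

*In that case, with $E_*=\min\{E(0),\gamma s_{\rm r}-\bar q_{\rm f}/c\}>0$,*

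$$0<q_{\rm c}(t)\le q_0e^{-ct}+Q(t),\qquad E_*\le E(t)<\gamma s_{\rm r}. \tag{12}$$

**Proof.** Formula (11) says that $\dot q_{\rm c}=c(q_{\rm f}-q_{\rm c})$ and $q_{\rm c}(0)=q_0$. By (10), this says that $q_{\rm c}+cE$ is constant and equal to $c\gamma s_{\rm r}$, which is (6).

The bounds on $q_{\rm c}$ follow from (11), since $q_0>0$ and $q_{\rm f}\ge0$. The weights in (11) have total mass one, so also $q_{\rm c}\le\max\{q_0,\bar q_{\rm f}\}$. Substituting into $E=\gamma s_{\rm r}-q_{\rm c}/c$ gives the bounds on $E$. ∎

## 4 ISS for the One-Phase Problem

Set $u=T-T_{\rm m}$ and $\Psi(t)=\big(\|u[t]\|^2+(s(t)-s_{\rm r})^2\big)^{1/2}$.

**Theorem 1.** *Under Assumptions 1–4, the closed-loop system (1)–(3), (6) has a unique solution for all $t\ge0$. It satisfies (4) and $s(t)<s_{\rm r}$, and*

$$\Psi(t)\le M_1\Psi(0)e^{-\mu t}+M_2\sup_{\tau\in[0,t]}|q_{\rm f}(\tau)|,\qquad t\ge0, \tag{13}$$

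*where, with $m=1+k\sqrt{s_{\rm r}}/(\alpha\gamma)$,*

$$\mu=\min\Big\{\frac{\alpha}{2s_{\rm r}^2},\,c\Big\},\qquad M_2=\frac{m\,s_{\rm r}^{3/2}}{k}+\frac1{c\gamma},\qquad M_1=m+c\gamma M_2 .$$

The rate in [6] is $\lambda=\frac1{32}\min\{\alpha/s_{\rm r}^2,c\}$. Since $\mu\ge16\lambda$, Theorem 1 contains the one-phase theorem of [6]. The proof takes three steps.

### 4.1 Closed-loop solution

The input (11) is continuous, bounded and positive. By Lemmas 2 and 3, the closed loop has a unique maximal solution on some $[0,\sigma)$, and (12) holds there. Lemma 1(ii) gives $u\ge0$. The control law (6) can be written as

$$s_{\rm r}-s(t)=\frac{q_{\rm c}(t)}{c\gamma}+\frac{k}{\alpha\gamma}\int_0^{s(t)}u\,dx. \tag{14}$$

Hence $s(t)<s_{\rm r}$, and $q_0\le c\gamma(s_{\rm r}-s_0)\le c\gamma\Psi(0)$.

### 4.2 Stability estimate

Fix $t<\sigma$ and let $R=q_0e^{-\mu t}+Q(t)$. By (12) and $\mu\le c$, we have $q_{\rm c}(t)\le R$, and Lemma 1(iii) applies with $\ell=s_{\rm r}$, $A=q_0$ and $B=Q(t)$. Using first (14) with the Cauchy–Schwarz inequality, and then (8),

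$$\Psi(t)\le\|u[t]\|+\big(s_{\rm r}-s(t)\big)\le m\|u[t]\|+\frac{R}{c\gamma}\le m\,e^{-\mu t}\Psi(0)+M_2R .$$

Since $q_0\le c\gamma\Psi(0)$, this is (13) on $[0,\sigma)$.

### 4.3 Validity for all time

By (13), $\|u[t]\|\le C:=M_1\Psi(0)+M_2\bar q_{\rm f}$. Then (5) and (12) give

$$0<E_*\le E(t)\le\frac k\alpha C\sqrt{s(t)}+\gamma s(t).$$

So $s$ is bounded away from zero, and Lemma 2 gives $\sigma=\infty$. This proves Theorem 1. ∎

## 5 ISS for the Two-Phase Problem

### 5.1 Problem statement

A solid now occupies $[s(t),L]$, and heat is lost through $x=L$. With subscripts l and s for liquid and solid,

$$\begin{aligned}
&\partial_tT_{\rm l}=\alpha_{\rm l}\partial_x^2T_{\rm l}\ \text{ on }(0,s(t)), && -k_{\rm l}\partial_xT_{\rm l}(0,t)=q_{\rm c}(t),\\
&\partial_tT_{\rm s}=\alpha_{\rm s}\partial_x^2T_{\rm s}\ \text{ on }(s(t),L), && -k_{\rm s}\partial_xT_{\rm s}(L,t)=q_{\rm f}(t),\\
&T_{\rm l}=T_{\rm s}=T_{\rm m}\ \text{ at }x=s(t), && \gamma\dot s=\big(k_{\rm s}\partial_xT_{\rm s}-k_{\rm l}\partial_xT_{\rm l}\big)(s(t),t).
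\end{aligned} \tag{15}$$

Classical solutions are defined as before, with $0<s<L$. The validity conditions are

$$T_{\rm l}\ge T_{\rm m},\qquad T_{\rm s}\le T_{\rm m},\qquad 0<s(t)<L. \tag{16}$$

**Assumption 5.** $0<s_0<L$ and $s_{\rm r}<L$. The initial profiles are $C^1$ on $[0,s_0]$ and $[s_0,L]$, equal $T_{\rm m}$ at $s_0$, and satisfy $T_{\rm l}(\cdot,0)\ge T_{\rm m}\ge T_{\rm s}(\cdot,0)$.

### 5.2 Control law and open-loop analysis

Define $u(x,t)=T_{\rm l}(x,t)-T_{\rm m}$, and reflect the solid by setting $v(x,t)=T_{\rm m}-T_{\rm s}(L-x,t)$. Then $(u,s)$ and $(v,L-s)$ are phases with inputs $q_{\rm c}$ and $q_{\rm f}$. Their outgoing fluxes satisfy $\gamma\dot s=p_{\rm l}-p_{\rm s}$. The energy is now

$$E(t)=\frac{k_{\rm l}}{\alpha_{\rm l}}\int_0^{s}u\,dx-\frac{k_{\rm s}}{\alpha_{\rm s}}\int_0^{L-s}v\,dx+\gamma s(t). \tag{17}$$

The control law of [9] is (6) with this $E$, and Assumption 3 now refers to (17). Assumptions 2–5 are the two-phase hypotheses of [6], again without integrability of $q_{\rm f}$. By Lemma 1(i),

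$$\dot E=(q_{\rm c}-p_{\rm l})-(q_{\rm f}-p_{\rm s})+(p_{\rm l}-p_{\rm s})=q_{\rm c}-q_{\rm f},$$

so Lemma 3 applies. The analogue of Lemma 2 (see [2]) is also proved in the Appendix.

**Lemma 4.** *Let Assumptions 2 and 5 hold, and let $q_{\rm c}$ be a given continuous, bounded, nonnegative function. Then (15) has a unique solution on a maximal interval $[0,\sigma)$. If $\sigma<\infty$, then $\inf_{t<\sigma}\min\{s(t),L-s(t)\}=0$.*

### 5.3 Main result and proof

Set $\Psi(t)=\big(\|u[t]\|^2+\|v[t]\|^2+(s(t)-s_{\rm r})^2\big)^{1/2}$ and $\kappa=\frac{\sqrt L}{\gamma}\max\{k_{\rm l}/\alpha_{\rm l},\,k_{\rm s}/\alpha_{\rm s}\}$.

**Theorem 2.** *Under Assumptions 2–5, the closed-loop system (15), (6), with $E$ given by (17), has a unique solution for all $t\ge0$. It satisfies (16) and the estimate (13), with*

$$\mu=\min\Big\{\frac{\alpha_{\rm l}}{2L^2},\frac{\alpha_{\rm s}}{2L^2},\,c\Big\},\qquad M_2=(1+\kappa)L^{3/2}\Big(\frac1{k_{\rm l}}+\frac1{k_{\rm s}}\Big)+\frac1{c\gamma},$$

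*and $M_1=2(1+\kappa)+c\gamma(1+2\kappa)M_2$.*

The rate in [6] is $\lambda=\frac1{32}\min\{\alpha_{\rm l}/L^2,2\alpha_{\rm s}/L^2,c\}$, and $\mu\ge8\lambda$.

**Proof.** By Lemmas 3 and 4, the closed loop has a unique maximal solution on some $[0,\sigma)$, and (12) holds there. Lemma 1(ii) gives $u,v\ge0$.

Let $S=\|u\|+\|v\|\le2\Psi$. From (6), (17) and the Cauchy–Schwarz inequality,

$$\Big|s_{\rm r}-s(t)-\frac{q_{\rm c}(t)}{c\gamma}\Big|\le\kappa S(t). \tag{18}$$

In particular, $q_0\le c\gamma(1+2\kappa)\Psi(0)$.

Fix $t<\sigma$ and let $R=q_0e^{-\mu t}+Q(t)$. On $[0,t]$, both $q_{\rm c}(\tau)$ and $q_{\rm f}(\tau)$ lie between $0$ and $q_0e^{-\mu\tau}+Q(t)$. Applying (18), and then (8) to each phase with $\ell=L$, we obtain

$$\Psi(t)\le(1+\kappa)S(t)+\frac R{c\gamma}\le2(1+\kappa)e^{-\mu t}\Psi(0)+M_2R .$$

With the bound on $q_0$, this is (13) on $[0,\sigma)$.

Consequently $\|u\|,\|v\|\le C:=M_1\Psi(0)+M_2\bar q_{\rm f}$. Since $u,v\ge0$, (12) and (17) give

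$$0<E_*\le E\le\gamma s+\frac{k_{\rm l}}{\alpha_{\rm l}}C\sqrt s,$$

$$0<\gamma(L-s_{\rm r})<\gamma L-E\le\gamma(L-s)+\frac{k_{\rm s}}{\alpha_{\rm s}}C\sqrt{L-s}.$$

Thus $s$ and $L-s$ are bounded away from zero, and Lemma 4 gives $\sigma=\infty$. ∎

## 6 Conclusions

Both ISS theorems of [6] follow from the integral identity (9) and the scalar ODE behind (11). The argument never estimates the interface velocity. It therefore covers persistent heat losses that satisfy Assumptions 2 and 4, and its constants do not depend on the total heat lost.

In the one-phase problem with $q_{\rm f}=0$, (14) gives $s_{\rm r}-s(t)\ge q_0e^{-ct}/(c\gamma)$. The rate in Theorem 1 is therefore optimal when $c\le\alpha/(2s_{\rm r}^2)$.

## Appendix: Open-Loop Solvability

We prove Lemmas 2 and 4 together. The tools are Friedman's integral equation method [3, Ch. 8] and the maximum principle, and no novelty is claimed. In both problems every phase $(u,h)$ obeys

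$$\gamma\dot h=p-p^*, \tag{19}$$

where $p^*$ is either $q_{\rm f}$ or the outgoing flux of the other phase.

For each phase, let $\Gamma(x,t)=(4\pi\alpha t)^{-1/2}e^{-x^2/(4\alpha t)}$ and $N^\pm(x,\xi,t)=\Gamma(x-\xi,t)\pm\Gamma(x+\xi,t)$. Besides the weak and strong maximum principles, we use two linear facts.

- *Jump relation* [1, Ch. 14], [3, Ch. 8]. Let $h$ be Lipschitz and let $p$ be bounded and continuous on $(0,\delta]$. Then $\alpha\int_0^t\Gamma(x-h(\tau),t-\tau)p(\tau)\,d\tau$ is continuous. Its $x$-derivative is bounded and, for $t>0$, extends continuously to $x=h(t)$ from each side. The limits are $\pm\frac12p(t)+\alpha\int_0^t\Gamma_x(h(t)-h(\tau),t-\tau)p(\tau)\,d\tau$, with $+$ from the left.
- *Hopf's lemma* [13, Ch. 3]. Let $\mathcal L=\partial_t-\alpha\partial_y^2+a(t)\partial_y$ with $a$ bounded. Suppose $W>0$ and $\mathcal LW\ge0$ on $(0,r)\times(t',t'']$, with $W,W_y$ continuous on the closure and $W(0,t'')=0$. Then $W_y(0,t'')>0$.

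**Step 1: integral equation.** Write $u_0=u(\cdot,0)$ and $h_0=h(0)$. Green's identity gives

$$u(x,t)=\int_0^{h_0}N^+(x,\xi,t)u_0(\xi)\,d\xi+\frac\alpha k\int_0^t\big[N^+(x,0,t-\tau)g(\tau)-N^+(x,h(\tau),t-\tau)p(\tau)\big]d\tau. \tag{20}$$

Apply $-k\partial_x$ to the right side, and integrate the first term by parts using $u_0(h_0)=0$. The limits at $x=h(t)$ from the left and right are $J+\frac12p$ and $J-\frac12p$, where

$$J(t)=-k\int_0^{h_0}N^-(h(t),\xi,t)u_0'(\xi)\,d\xi+\alpha\int_0^t\big[N_x^+(h(t),h(\tau),t-\tau)p(\tau)-N_x^+(h(t),0,t-\tau)g(\tau)\big]d\tau .$$

Every solution therefore satisfies $p=2J$.

Conversely, suppose $p=2J$ and define $u$ by (20) for all $x\ge0$. It has the required regularity, initial values and fluxes on $(0,h(t))$, so only $u(h(t),t)=0$ remains to be checked. On $x>h(t)$, the function $u$ solves the heat equation with zero initial data, decays at infinity, and has $u_x=0$ at $x=h(t)$. Hence

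$$\frac d{dt}\int_h^\infty u^2dx=-\dot h\,u(h,t)^2-2\alpha\int_h^\infty u_x^2\,dx\le\frac{\dot h^2}{2\alpha}\int_h^\infty u^2dx,$$

where we used $u(h,t)^2\le2\int_h^\infty|uu_x|\,dx$. So $u=0$ on $x>h(t)$, and by continuity $u(h(t),t)=0$.

**Step 2: local existence and uniqueness.** Let $K$ bound $q_{\rm c}$, $q_{\rm f}$ and $k|u_0'|$, and let $h_0\ge d>0$, for every phase. Consider continuous fluxes on $(0,\delta]$ with $|p|\le3K$, one for each phase, and define $h$ by (19). For small $\delta$ we have $h\ge d/2$. Below, $C$ depends only on $K$, $d$ and the physical constants. If the fluxes change by at most $\varepsilon$, then $\dot h$ changes by at most $2\varepsilon/\gamma$. The terms of $J$ are estimated as follows.

- The first term is at most $K$ in modulus. It changes by at most $C\varepsilon\sqrt t$, because $\int|N_x^-|\,d\xi\le Ct^{-1/2}$.
- The kernel $\Gamma_x(h(t)-h(\tau),t-\tau)$ is at most $C(t-\tau)^{-1/2}$ in modulus and changes by at most $C\varepsilon(t-\tau)^{-1/2}$. This follows from $\Gamma_x(0,r)=0$ and $|\Gamma_{xx}(x,r)|\le Cr^{-3/2}$.
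- The other kernels evaluate $\Gamma_x$ at points $x\ge d/2$, where $\Gamma_x$ and $\Gamma_{xx}$ are bounded.

Thus $|2J|\le2K+C\sqrt\delta$, and $p\mapsto2J$ has Lipschitz constant $C\sqrt\delta$ in the supremum norm. It is a contraction of the ball for some $\delta=\delta(K,d)>0$. Any two solutions lie in such a ball on a compact time interval if $K$ is large enough, so they coincide step by step. This gives a unique maximal solution on $[0,\sigma)$.

**Step 3: continuation.** Suppose $\sigma<\infty$ and $h\ge d>0$ on $[0,\sigma)$ for every phase. Fix $t_1\in(0,\sigma)$, and choose $K$ strictly larger than $\sup q_{\rm c}$, $\bar q_{\rm f}$ and $\max k|u_x(\cdot,t_1)|$ for every phase. Lemma 1(ii) gives $u\ge0$, hence $p\ge0$. The function $-ku_x$ solves the heat equation with lateral values $g$ and $p$. So $k|u_x|<K$ for as long as $p<K$.

Suppose some phase first reaches $p=K$ at a time $t_2\in(t_1,\sigma)$. Then $p^*(t_2)\le K$, so $\dot h(t_2)\ge0$ by (19). For this phase set

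$$U(y,t)=ku(h(t)-y,t),\qquad \mathcal L=\partial_t-\alpha\partial_y^2+\dot h\,\partial_y,$$

so that $\mathcal LU=\mathcal LU_y=0$. On $[0,d/2]\times[t_1,t_2]$, the function $K-U_y$ is nonnegative. It is positive for $t=t_1$ and, by the strong maximum principle, for $y=d/2$. For $\nu>\max_{[t_1,t_2]}|\dot h|/\alpha$, the function $e^{\nu y}-1$ is a subsolution. Comparison with a small multiple of it gives $K-U_y\ge2\eta y$ on the rectangle, for some $\eta>0$.

Now let $W=Ky-\frac12\eta y^2-U$. Then $W(0,t)=0$ and $W_y\ge\eta y$, so $W>0$ for $y>0$. Also $\mathcal LW=\alpha\eta+\dot h\,(K-\eta y)>0$ near $(0,t_2)$. Hopf's lemma gives $K-p(t_2)=W_y(0,t_2)>0$, a contradiction.

Hence $k|u_x|<K$ on $[t_1,\sigma)$ for every phase. Applying Step 2 at a time within $\delta(K,d)/2$ of $\sigma$ extends the solution beyond $\sigma$. This contradicts maximality and proves Lemmas 2 and 4. ∎
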